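\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bp}{\boldsymbol{\psi}}

\begin{document}

\title{Tree statistics and the limits of efficient comparison of brain networks under a planted clique hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An ANOVA test can show that groups of brain networks differ even when no single link and no single node shows the difference. We ask what else can then be learned in polynomial time. We consider groups of equal size, conditionally independent links, and effects of random sign placed according to a general pattern, under a mean-square bound that covers dense subnetworks. All our impossibility results assume the partite planted clique conjecture. In this setting the answer is given by finitely many statistics indexed by trees, the first of which is the ANOVA statistic. Two patterns can be distinguished efficiently if the means of these statistics are far apart, and they cannot if the means are polynomially close. We then consider the number of nodes of a large dense differing subnetwork whose degrees lie in a known range, and find the exact asymptotic minimax relative error of efficient estimators. Apart from the jump points, it is a staircase function of the sample size, with infinitely many steps whose heights are given by Chebyshev polynomials. Finally, we show that in the same weak-signal setting the nearest average network attains the threshold for efficient diagnosis of a new subject, up to an arbitrarily small power of the number of nodes.
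\end{abstract}

\noindent\textbf{Keywords:} Brain networks; ANOVA test; Detection and identification; Tree statistics; Planted clique.

\section{Introduction}

A study that compares the brain networks of several groups rarely ends when a difference is found. One wants to know how many regions are involved, whether they form one circuit or several, which regions they are, and whether the difference can be used to diagnose a new subject. Subjects are expensive and the number of candidate subnetworks is exponential. Thus each of these questions concerns both sample size and computation.

Fraiman and Fraiman~\cite{FF} introduced an ANOVA statistic for samples of networks and proposed to locate the differences by minimizing it over sets of nodes. They observed in simulations that identification needs more subjects than detection. They also pointed out two difficulties: the minimization is expensive, and they had no general rule for the number of nodes to be selected. Later work gave minimax detection rates for networks with independent links~\cite{GGCL,Dan}. Here we study the range of sample sizes between detection and identification, where a difference is known to exist and we want to describe it.

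The computational side has been studied for one graph with a planted dense subgraph. Reductions from planted clique give the threshold for detection~\cite{MW,HWX,BBH,BBH2}. Bresler and Jiang~\cite{BJ}, building on~\cite{BB}, showed under the partite planted clique conjecture that the planted model can be indistinguishable from an Erd\H{o}s--R\'enyi graph of the same density, and deduced part of the predicted gap between detection and recovery. Finer results concern low-degree polynomials, or rest on conjectures about them. They include the recovery threshold~\cite{SW,Li}, the optimality of star counts for detection~\cite{YZZ}, and the difficulty of counting communities~\cite{RSWY,SGSW}. The last problem compares two planted models. Rush et al.~\cite{RSWY} used the agreement of tree moments in their analysis, and asked whether its hardness can be obtained by a reduction from planted clique.

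We obtain such a reduction for general pairs of patterns, and it leads to a criterion. Suppose that links are conditionally independent, that no link or node is individually significant, and that a mean-square bound holds (Definition~\ref{weak}). Then, under the partite planted clique conjecture, an efficient procedure can learn about the pattern essentially only what is contained in finitely many tree statistics. This applies to all polynomial-time procedures, and also when both patterns are very easy to detect. The thresholds for detection and for the problem of~\cite{BJ} are those at which the trees with one and two edges become visible. They are the first two terms of an infinite sequence that accumulates at the threshold for identification.

Section 2 presents the model, the criterion, and its consequences for the size of the subnetwork and for diagnosis. Section 3 gives examples, and Section 4 discusses the results and their restrictions. The proofs are in the Appendix.

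\section{Network Theory Framework}

We observe $m\ge2$ groups of $K\ge2$ undirected binary networks on the same $n$ nodes. Limits are taken as $n\to\infty$, with $m$ fixed and $K$ at most polynomial in $n$.

A \emph{pattern} consists of a set $\X$ of at most $n$ node types, a positive probability $\pi$ on $\X$, and a symmetric function $W:\X^2\to[0,1]$. All three may depend on $n$, and we denote the pattern by $W$. The nodes receive independent unobserved types $\xi_1,\dots,\xi_n$ with law $\pi$. Given the types, each link $e=\{i,j\}$ is \emph{affected} with probability $W(\xi_i,\xi_j)$ and receives a uniform sign $\sigma_e$, all independently. Its probability in group $g$ is
\[
p_e^g=p_e+\sigma_e\,\delta\,c_g\,\mathbf 1\{e\text{ is affected}\}.
\]
Here $c$ is a fixed contrast with $\sum_gc_g=0$ and $\sum_gc_g^2=m-1$, and $\delta$ is the effect size. The baselines $p_e$ are arbitrary numbers bounded away from $0$ and $1$. Given the $p^g_e\in[0,1]$, all links of all subjects are independent. The signal per affected link is
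\[
s:=K\delta^2 .
\]
The \emph{degree} of a type is $\deg(x)=n\sum_yW(x,y)\pi(y)$. The \emph{differing subnetwork} $S$ is the set of nodes whose type has positive degree.

\begin{definition}\label{weak}
Fix $\eps\in(0,1/2)$. A pattern is \emph{$\eps$-weak} if
\[
\text{(a) } s\le n^{-\eps},\qquad
\text{(b) } s\max_x\deg(x)\le n^{1/2-\eps},\qquad
\text{(c) } s^2n^2\,\E W(\xi_1,\xi_2)^2\le n^{1-2\eps}.
\]
\end{definition}

Conditions (a) and (b) say that the signal at each link and at each node is below the noise. Since $n^2\E W^2\le\E|S|\max_x\deg(x)$, condition (c) follows from (b), with a smaller $\eps$, when the subnetwork is dense in the sense that $\E|S|=O(\max_x\deg(x))$.

Let $\hat p^g_e$ be the frequency of link $e$ in group $g$, and let $\bar p_e$ be its frequency in the pooled sample. The difference between the two mean squares of the one-way ANOVA for this link is
\[
Y_e=\frac{K}{m-1}\sum_g(\hat p_e^g-\bar p_e)^2-\frac{K}{m(K-1)}\sum_g\hat p^g_e(1-\hat p^g_e).
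\]
Its mean is $s$ if $e$ is affected and $0$ otherwise. For equal group sizes, the statistic $T$ of~\cite{FF} is a negative multiple of $\sum_eY_e$.

\begin{definition}
Let $F$ be a tree with $|F|\ge1$ edges. Its \emph{tree statistic} is
\[
T_F=n^{-(|F|+1)/2}\sum_{\iota}\prod_{\{u,v\}\in F}Y_{\{\iota(u),\iota(v)\}},
\]
where $\iota$ runs over the injections of the vertices of $F$ into the nodes. The population version is
\[
\tau_F(W)=n^{(|F|+1)/2}s^{|F|}\,t(F,W),\qquad t(F,W)=\E\prod_{\{u,v\}\in F}W(\xi_u,\xi_v).
\]
The \emph{tree distance} between two patterns is $\mathcal D(W,W')=\sup_F|\tau_F(W)-\tau_F(W')|$.
\end{definition}

We write $T_r$ and $\tau_r$ for the star with $r$ edges, so $T_1$ is the ANOVA statistic up to a factor. Averaging over one leaf at a time shows that an $\eps$-weak pattern satisfies
\begin{equation}\label{decay}
0\le\tau_F\le\tau_1\,n^{-\eps(|F|-1)}\le n^{1/2-\eps|F|}.
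\end{equation}
Hence only boundedly many trees matter.

A procedure is \emph{efficient} if it runs in randomized polynomial time, possibly with advice of polynomial length that depends on $n$. As is usual for such reductions, we disregard rounding in real arithmetic and in the sampling of continuous variables. Two sequences of laws are \emph{indistinguishable} if, for every efficient test, the difference between the two rejection probabilities tends to $0$. Our assumption is the $k$-partite planted clique conjecture of Brennan and Bresler~\cite{BB} (see also~\cite[Conjecture 4]{BJ}), taken for this notion of efficiency.

\medskip
\noindent\textbf{Hypothesis PPC.} \emph{Take $\kappa\to\infty$ parts with $L$ vertices each, where $\kappa^{1+\gamma}\le L\le\kappa^2$ for some fixed $\gamma>0$. The random graph with edge probability $1/2$ on these vertices is indistinguishable from the same graph with a clique added on one uniformly chosen vertex from each part.}

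\subsection{Detecting, identifying and using network differences}

\textbf{Detection and comparison of patterns.} The main result is the following.

\begin{theorem}\label{main}
Let $W$ and $W'$ be $\eps$-weak patterns, with the same $K$, $\delta$, contrast and baselines.
\begin{enumerate}
\item[i)] For each fixed tree $F$, $\E T_F=\tau_F+o(1)$ and $\operatorname{Var}T_F=O(1)$, uniformly over $\eps$-weak patterns.
\item[ii)] If $\mathcal D(W,W')\to\infty$, then one tree statistic with at most $1/\eps$ edges tests $W$ against $W'$ with both errors tending to $0$.
\item[iii)] Under PPC, if $\mathcal D(W,W')\le n^{-\eps}$, then the laws of the complete sample of $mK$ networks under $W$ and under $W'$ are indistinguishable.
\end{enumerate}
\end{theorem}

By \eqref{decay}, $\mathcal D(W,0)=\tau_1(W)$, so for detection the criterion involves only the ANOVA statistic. For any other feature of the pattern, the theorem turns a question about algorithms into a moment problem.

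\begin{corollary}\label{modulus}
Let $\mathcal C$ be a class of $\eps$-weak patterns and $\Psi$ a bounded real function on it, both depending on $n$. Put
\[
\Omega(r)=\tfrac12\sup\{|\Psi(W)-\Psi(W')|:W,W'\in\mathcal C,\ \mathcal D(W,W')\le r\}.
\]
For every $r_n\to\infty$, some efficient estimator of $\Psi$ has error at most $\Omega(r_n)$ with probability tending to $1$, uniformly on $\mathcal C$. Under PPC, if $\rho_n<\Omega(n^{-\eps})$, every efficient estimator satisfies $\inf_{\mathcal C}\PP(|\hat\Psi-\Psi|\le\rho_n)\le1/2+o(1)$.
\end{corollary}

\textbf{Identification.} We now solve this moment problem for the number of nodes of the subnetwork, which is called $\tilde j$ in~\cite{FF}. Fix $a\in(0,1)$ and $\beta\in(1/2,1)$, and put $k=n^\beta$. Let $\mathcal C(k,a)$ be the class of patterns in which every positive degree lies in $[ak,k]$ and $0<\E|S|\le k/a$. The procedures may use $k$, $a$ and $s$. With $\mathrm{Ch}_J$ the Chebyshev polynomial of degree $J$, set
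\[
\rho_J=1\Big/\mathrm{Ch}_J\Big(\frac{1+a}{1-a}\Big).
\]

\begin{theorem}\label{size}
In i) and ii), let $s=(\sqrt n/k)^{1+1/u+o(1)}$ for a fixed non-integer $u>1$, and let $J=\lfloor u\rfloor$.
\begin{enumerate}
\item[i)] An explicit linear combination $\hat\jmath$ of $T_1,\dots,T_J$ satisfies, for every fixed $\rho>\rho_J$,
\[
\inf_{\mathcal C(k,a)}\PP\big(\big|\hat\jmath-|S|\big|\le\rho|S|\big)\to1 .
\]
\item[ii)] Under PPC, for every efficient estimator and every fixed $\rho<\rho_J$, this infimum is at most $1/2+o(1)$.
\item[iii)] Now let $s\le1$ be arbitrary. If $s\gg\sqrt{n\log n}/k$, thresholding the node sums $\sum_jY_{\{i,j\}}$ returns $S$ with probability tending to $1$. If $s\gg\sqrt{(\log n)/k}$, an exhaustive search returns $\hat S$ with $|\hat S\triangle S|=o_P(k)$. Both statements are uniform on $\mathcal C(k,a)$.
\end{enumerate}
\end{theorem}

Thus the best efficient error stays constant over polynomially long ranges of sample sizes. It drops to $\rho_J$ when $K\delta^2$ passes $(\sqrt n/k)^{1+1/J}$.

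\medskip
\textbf{Diagnosis.} Let $m=2$. After the sample, we observe the network of a new subject, drawn from either population with probability $1/2$. We want to name that population.

\begin{theorem}\label{diag}
Let $W$ be $\eps$-weak.
\begin{enumerate}
\item[i)] If $\tau_1/\sqrt K\to\infty$, the rule that chooses the group whose average network is nearer in edit ($L^1$) distance has error probability tending to $0$.
\item[ii)] Under PPC, if $\tau_1/\sqrt K\le n^{-\eps}$, every efficient rule has error probability tending to $1/2$.
\end{enumerate}
\end{theorem}

\section{Examples and Applications}

All impossibility statements in this section assume PPC.

\medskip
\textit{\textbf{Example 1.}} Let $k=n^{3/5}$ and $a=1/4$, so that $\rho_J=2/(3^J+3^{-J})$. Write $K\delta^2=n^{-x}$. Theorem~\ref{size} gives the following optimal errors for the size of the subnetwork.
\begin{center}
\begin{tabular}{|c|c|c|}\hline
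Range of $x$ & Statistics used & Efficient relative error\\ \hline
$3/20<x<1/5$ & $T_1$ & $3/5$\\
$2/15<x<3/20$ & $T_1,T_2$ & $9/41$\\
$1/8<x<2/15$ & $T_1,T_2,T_3$ & $27/365$\\
$\vdots$&$\vdots$&$\vdots$\\
$0<x<1/10$ & node sums & $0$\\ \hline
\end{tabular}
\end{center}
Exhaustive search has vanishing relative error for all $0<x<3/10$. Every positive error in the table is therefore due to the limit on computing time.

\medskip
\textit{\textbf{Example 2.}} The network-based statistic~\cite{ZFB} is designed for affected links that form a connected component. Can this hypothesis be checked from the data? Let $k=n^\beta$ with $1/2<\beta<1$, and fix $r\ge2$. In the first pattern there is one block of expected size $k$, with $W=1/r$ inside it. In the second there are $r$ blocks of expected size $k/r$, with $W'=1$ inside each. Both functions vanish elsewhere. With high probability the affected links form one component in the first case and $r$ components in the second. Every positive degree equals $k/r$, so both tree densities equal $(k/n)(k/(rn))^{|F|}$ and $\mathcal D=0$. Hence the two cases are indistinguishable when $s\le n^{-\eps}\sqrt n/k$, although the ANOVA test detects both as soon as $s\gg n/k^2$.

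\medskip
\textit{\textbf{Example 3.}} Take $m=2$ and $W=1$ on one block of expected size $k=n^{0.6}$, with $s=n^{-0.15}$ and $K\sim n^{0.2}$. Then $\tau_1=n^{0.05}$, so the ANOVA test detects the difference. Since $\sqrt K\sim n^{0.1}$, no efficient diagnosis does better than a coin. If $S$ were known, the calculation in A5 restricted to $S$ would give vanishing error, because $ks\gg\sqrt K$.

\subsection{A single observed network}

Theorem~\ref{main} also holds for one graph $A$ with conditionally independent links of probabilities $p+sW(\xi_i,\xi_j)$, where $p\in(0,1)$ is fixed and known. Use $Y_e=A_e-p$ in A1.1, and $\Gamma_1=s(A_e-p)/(p(1-p))$ in Lemma~\ref{convert}.

In the binary model of~\cite{RSWY}, all planted nodes have the same expected degree, whatever the number of communities. So $\mathcal D=0$, as in Example 2. For fixed $p$ and fixed community proportions, counting communities is therefore hard when $s\max(1,k/\sqrt n)\le n^{-\eps}$. This gives the reduction asked for in~\cite{RSWY}, for dense graphs and from the partite conjecture.

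\section{Discussion}

\subsection{Identification}

The procedure of~\cite{FF} has two components: a search for the best subnetwork of each size, and a stopping rule. In the range of Theorem~\ref{size}~ii), and under PPC, no stopping rule attached to any efficient search is consistent on $\mathcal C(k,a)$. Indeed, a set $\hat S$ with $|\hat S\triangle S|\le\rho|S|$ would estimate the size with relative error $\rho$. The optimal efficient estimate of the size does not select any nodes.

\subsection{Sample size}

For a dense subnetwork with $k=n^\beta$ nodes, $1/2<\beta<1$, efficient detection needs about $\delta^{-2}(\sqrt n/k)^2$ subjects per group, and efficient identification needs about $\delta^{-2}\sqrt n/k$. The necessity statements assume PPC and ignore arbitrarily small powers of $n$. Between these two values, trees with $J$ edges become visible at $\delta^{-2}(\sqrt n/k)^{1+1/J}$ subjects. A feature that trees do not determine, such as the number of components, remains hidden throughout this range.

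\subsection{Restrictions}

The results are asymptotic in the number of nodes. Theorem~\ref{main} leaves open the window $n^{-o(1)}\le\mathcal D=O(1)$, and Theorem~\ref{size} leaves open integer values of $u$. The impossibility results remain valid in any larger model, including models with dependent links, but the guarantees for the procedures use conditional independence. Condition (c) is used only to embed the clique. It excludes some large sparse patterns, and we do not know whether it can be removed.

\section*{Appendix}

\subsection*{A1- Proof of Theorem 1}

\subsubsection*{Notation}
The letter $C$ denotes constants that do not depend on $n$, and $n$ is large. TV is the total variation distance. For $e=\{i,j\}$ we put $\mu_e=\E(Y_e\mid\xi)=sW(\xi_i,\xi_j)$. Given the types, the $Y_e$ are independent. When $s\le1$ they have bounded subexponential norm, because $\sqrt K(\hat p^g_e-p_e)$ has bounded subgaussian norm. In particular $\E(Y_e^2\mid\xi)\le C$.

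\subsubsection*{A1.1- Proof of i) and ii)}

Let $v=|F|+1$. There are $n^v(1+O(1/n))$ injections, and $\tau_F\le\sqrt n$. Hence $\E T_F=\tau_F+o(1)$.

Two injections with disjoint images give independent terms. Consider two whose images share $z\ge1$ nodes; there are $O(n^{2v-z})$ such pairs. Let $H$ be the graph on their $2v-z$ nodes formed by the links used exactly once. Both terms have nonnegative mean, so their covariance is at most $C\,\E\prod_{e\in H}\mu_e$.

Each unshared node is joined in $H$ to a shared one, by the path in its own tree to the nearest shared node. So $H$ has at most $z$ components, and it contains a forest with $2v-2z$ edges. We have $\mu_e\le1$ and $\max_x\E\,sW(x,\xi_1)\le n^{-1/2}$. Averaging over the leaves of this forest one at a time bounds the covariance by $Cn^{-(v-z)}$. Thus
\[
\operatorname{Var}T_F\le Cn^{-v}\sum_{z=1}^vn^{2v-z}n^{-(v-z)}=O(1).
\]
For ii), \eqref{decay} shows that $\mathcal D$ is attained at a tree with at most $1/\eps$ edges. Compare its statistic with the midpoint of the two values of $\tau_F$, and apply Chebyshev's inequality.

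\subsubsection*{A1.2- Proof of iii): passage to a Gaussian model}

Fix $q\in\{1,2\}$; the case $q=2$ is needed only for Theorem~\ref{diag}. A \emph{Gaussian pattern} consists of $\X$ and $\pi$ as before and a symmetric function $w=(w_1,\dots,w_q):\X^2\to\mathbb R^q$. Its data are
\[
X_{ij}=w(\xi_i,\xi_j)+Z_{ij},\qquad i<j,
\]
with independent $N(0,I_q)$ noise. Put $U_h=\sqrt n\,w_h$. If the edges of a tree $F$ have colours in $\{1,\dots,q\}$, define $t(F,U)$ by using $U_h$ on the edges of colour $h$.

\begin{proposition}\label{gauss}
Fix $\eps\in(0,1/2)$. Suppose that two Gaussian patterns both satisfy, for every $h$,
\begin{equation}\label{G}
|w_h|\le n^{-\eps},\qquad\max_x\E|U_h(x,\xi_1)|\le n^{-\eps},\qquad\E U_h(\xi_1,\xi_2)^2\le n^{-2\eps}.
\end{equation}
Suppose also that $|t(F,U)-t(F,U')|\le n^{-1/2-\eps}$ for every coloured tree. Then, under PPC, their data are indistinguishable.
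\end{proposition}

This is proved in A2. The next lemma is a variant of the rejection kernels of~\cite{BBH,BBH2}.

\begin{lemma}\label{convert}
Let $Q$ be an efficiently samplable law, and let $0<s_h\le\log^{-2}n$ for $h\le q$. Let $\Gamma_h$ be efficiently computable functions with $\E_Q\Gamma_h=0$, $\E_Q\Gamma_h^2\le C$ and $Q(|\Gamma_h|>Cs_h\log n)\le n^{-10}$. There is one efficient random map that, for every $b\in[-1,1]^q$, sends $N((b_hs_h\log^2n)_h,I_q)$ to within $O(n^{-5})$ in TV of $(1+\sum_hb_h\Gamma_h)Q$.
\end{lemma}

\begin{proof}
Let $\bar\Gamma_h$ be $\Gamma_h\mathbf 1\{|\Gamma_h|\le Cs_h\log n\}$ minus its mean under $Q$. Then $|\bar\Gamma_h|\le2Cs_h\log n$, and $\E_Q|\bar\Gamma_h-\Gamma_h|=O(n^{-5})$ by the Cauchy--Schwarz inequality. On input $X$, put $\bar X_h=X_h\mathbf 1\{|X_h|\le6\sqrt{\log n}\}$ and sample from
\[
\Big(1+\sum_h\frac{\bar X_h\bar\Gamma_h}{s_h\log^2n}\Big)Q .
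\]
The density lies in $[0,2]$ and has integral $1$, so rejection sampling applies. Since $|\E\bar X_h-\E X_h|\le n^{-10}$, averaging over $X$ gives the claim.
\end{proof}

Let $Q$ be the law of the $mK$ bits $A_{gl}$ of an unaffected link $e$. Put $\zeta_{gl}=(A_{gl}-p_e)/(p_e(1-p_e))$. An affected link with sign $\pm$ has density
\[
\Lambda_\pm=\prod_{g,l}(1\pm\delta c_g\zeta_{gl})=\exp(\pm V+O(s)),\qquad V=\delta\sum_{g,l}c_g\zeta_{gl}.
\]
We have $\E_Q\Lambda_\pm^2\le e^{Cs}$. By Hoeffding's inequality, $|V|\le C\sqrt{s\log n}$ outside an event of $Q$-probability $n^{-10}$. The linear term cancels in
\[
\Gamma_1=(\Lambda_++\Lambda_-)/2-1,
\]
so $\Gamma_1$ satisfies the conditions of Lemma~\ref{convert} with $s_1=s$.

Given the types, the links are independent with laws $(1+W(\xi_i,\xi_j)\Gamma_1)Q$. Applying the lemma to every link, we obtain the sample of networks, up to $o(1)$ in TV, from the Gaussian pattern $w=(s\log^2n)W$. The map does not depend on $W$.

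It remains to check the hypotheses of Proposition~\ref{gauss} with $\eps/2$ in place of $\eps$. Condition \eqref{G} follows from Definition~\ref{weak}. If $|F|\le2/\eps$, then
\[
|t(F,U)-t(F,U')|\le(\log n)^{2|F|}n^{-1/2}\mathcal D\le n^{-1/2-\eps/2}.
\]
If $|F|>2/\eps$, both densities lie in $[0,n^{-\eps|F|/2}]\subset[0,1/n]$. This proves iii). \qed

\subsection*{A2- Proof of Proposition 1}

The nodes first exchange weak noisy messages about their types. Given these messages, the types are still independent, and the part of the signal that the messages do not account for is centred in each type separately. We show that this part can be produced from a planted clique, so it can be deleted without an efficient test noticing. What remains is a surrogate whose law is determined, up to $o(1)$, by the tree densities.

The messages resemble belief propagation~\cite{DM}, and the conditional independence is the rectangle property of communication protocols~\cite{BJKS}. The connection of trees with message passing and colour refinement is known in other settings~\cite{MoW,DGR}. The device of applying a linear map of small norm to a Gaussian version of the partite clique, and then completing the noise, is due to~\cite{BB}.

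\subsubsection*{Notation}
Set
\[
e_0=\lceil1/\eps\rceil,\quad\gamma=\frac{\eps}{2e_0},\quad\lambda=n^{-\gamma},\quad R=\lceil2/\gamma\rceil,\quad\sigma=(4R)^{-1/2}.
\]
Write $\pi f=\sum_xf(x)\pi(x)$ and $\U_hf(x)=\lambda^{-1}\sum_yU_h(x,y)f(y)\pi(y)$. By \eqref{G}, $\|\U_hf\|_\infty\le n^{-\eps/2}\|f\|_\infty$. When a measure appears as an argument of $w$, we average over that argument.

\subsubsection*{A2.1- The messages}

Start from the constant functions $\ell_i^{-1}=0$ and $\ell_i^0=1$ on $\X$. In round $t=1,\dots,R$, define $v^t:\X\to\mathbb R^{nq}$ by
\begin{equation}\label{v}
v^t_{jh}=\frac{\lambda}{\sigma\sqrt n}\,\U_h(\ell_j^{t-1}-\ell_j^{t-2}),\qquad j\le n,\ h\le q.
\end{equation}
Each node $i$ emits $y_i^t=v^t(\xi_i)+z_i^t$, with fresh noise $z_i^t\sim N(0,I_{nq})$. Then we put
\begin{equation}\label{l}
\ell_i^t=\frac{\ell_i^{t-1}e^{\psi_i^t}}{\pi(\ell_i^{t-1}e^{\psi_i^t})},\qquad
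\psi_i^t(x)=\langle v^t(x),y_i^t\rangle-\tfrac12|v^t(x)|^2 .
\end{equation}
We also define $v^{R+1}$ by \eqref{v}.

Let $\varphi$ denote the standard Gaussian density. The joint density of types and messages is $\prod_i\big[\pi(\xi_i)\prod_t\varphi(y_i^t-v^t(\xi_i))\big]$, and the function $v^t$ depends only on earlier messages. Therefore, given the first $t$ rounds, the types are independent with laws $\ell_i^t\pi$.

Put $\pi_i=\ell_i^R\pi$. Write $y^t_{ij}$, $z^t_{ij}$ and $v^t_j$ for the $j$th blocks of $q$ coordinates, and define
\begin{align*}
M_{ij}&=\sigma\sum_{t=1}^R(y^t_{ij}+y^t_{ji})-w(\pi_i,\pi_j),\\
D_{ij}(x,x')&=w(x,x')-w(x,\pi_j)-w(\pi_i,x')+w(\pi_i,\pi_j).
\end{align*}
Both are computed from the messages alone. By telescoping, $\sigma\sum_{t=1}^{R+1}v_j^t(x)=w(x,\pi_j)$. Hence, for $i<j$,
\begin{equation}\label{split}
M_{ij}+D_{ij}(\xi_i,\xi_j)=w(\xi_i,\xi_j)+\sigma\sum_{t=1}^R(z^t_{ij}+z^t_{ji})-\sigma\big(v_j^{R+1}(\xi_i)+v_i^{R+1}(\xi_j)\big).
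\end{equation}
The middle terms are independent $N(0,I_q/2)$ vectors, independent of the types.

Let $Z^\circ$ be a further independent array of $N(0,I_q/2)$ vectors. We call $\tilde X=M+Z^\circ$ the \emph{surrogate}. We also put $X^*=M+D(\xi)+Z^\circ$, where $D(\xi)=(D_{ij}(\xi_i,\xi_j))_{i<j}$.

\subsubsection*{A2.2- A norm that compares the two patterns}

Consider pairs $\bff=(f,f')$ of functions on $\X$ and $\X'$. Algebraic operations act on each component. Put $\U_h\bff=(\U_hf,\U'_hf')$, and let $\mathsf E\bff$ be the pair of constants $(\pi f,\pi'f')$.

To each rooted coloured tree we attach a pair. A single vertex has $\bff_F=\mathbf 1$. If the root is joined to subtrees $F_1,F_2,\dots$ by edges of colours $h_1,h_2,\dots$, then $\bff_F=\prod_l\U_{h_l}\bff_{F_l}$. Thus $\|\bff_F\|_\infty\le n^{-\eps|F|/2}$ and $\pi f_F=\lambda^{-|F|}t(F,U)$. Define
\[
\|\bff\|_*=\min\Big\{\sum_{|F|\le e_0}|a_F|+\sqrt n\,\|\mathbf r\|_\infty:\ \bff=\sum_{|F|\le e_0}a_F\bff_F+\mathbf r\Big\},
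\]
where the $a_F$ are real numbers and $\mathbf r$ is any pair.

\begin{lemma}\label{norm}
\begin{enumerate}
\item[(a)] $\|\bff\|_\infty\le\|\bff\|_*$, $\ \|\bff\mathbf g\|_*\le\|\bff\|_*\|\mathbf g\|_*$ and $\|\U_h\bff\|_*\le\|\bff\|_*$.
\item[(b)] $|\pi f-\pi'f'|\le2n^{-1/2}\|\bff\|_*$ and $\|\mathsf E\bff\|_*\le3\|\bff\|_*$.
\item[(c)] If $\bv_1,\dots,\bv_N$ are fixed pairs with $\|\bv_j\|_*\le b/\sqrt N$ and $z\sim N(0,I_N)$, then $\|\sum_jz_j\bv_j\|_*\le Cb\sqrt{\log n}$ with probability at least $1-n^{-3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every rooted tree has $\|\bff_F\|_*\le1$, because $\|\bff_F\|_\infty\le n^{-1/2}$ when $|F|>e_0$. The pairs $\bff_F$ are closed under products and under $\U_h$. Neither multiplication by $\bff_F$ nor application of $\U_h$ increases the supremum norm. Expanding optimal representations gives (a).

For $|F|\le e_0$, the hypothesis gives $|\pi f_F-\pi'f'_F|\le\lambda^{-e_0}n^{-1/2-\eps}\le n^{-1/2}$. Also $|\pi r-\pi'r'|\le2\|\mathbf r\|_\infty$. This proves the first claim in (b). The second follows from $\mathsf E\bff=(\pi f)\mathbf 1+(0,\pi'f'-\pi f)$.

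For (c), combine optimal representations of the $\bv_j$ with weights $z_j$. There are boundedly many coefficients, each centred Gaussian with variance at most $b^2$. The remainder has at most $2n$ values, each centred Gaussian with variance at most $b^2/n$. A union bound finishes the proof.
\end{proof}

Generate the messages under the first pattern, and feed the same messages into the recursions \eqref{v}--\eqref{l} of both patterns. This gives pairs $\bv^t_{jh}$, $\bl_i^t$ and $\bp_i^t$. Put $b_t=\sqrt{nq}\max_{j,h}\|\bv^t_{jh}\|_*$. Note that $|v^t(x)|\le b_t$ for every $x$.

\begin{lemma}\label{contract}
With probability $1-o(1)$,
\begin{equation}\label{good}
b_t\le\lambda^{t/2}\quad\text{and}\quad\max_i\|\bl_i^{t-1}\|_*\le2\qquad\text{for }t=1,\dots,R+1.
\end{equation}
\end{lemma}

\begin{proof}
For $t=1$ we have $b_1\le\sqrt q\,\lambda/\sigma\le\lambda^{1/2}$. Suppose that the bounds hold up to $t\le R$. We have
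\[
\bp_i^t=\sum_{j,h}\Big(z^t_{ijh}\bv^t_{jh}+v^t_{jh}(\xi_i)\bv^t_{jh}-\tfrac12(\bv^t_{jh})^2\Big),
\]
and the noise of round $t$ is independent of $\bv^t$. By Lemma~\ref{norm}, with conditional probability at least $1-n^{-2}$,
\[
\max_i\|\bp_i^t\|_*\le Cb_t\sqrt{\log n}+\tfrac32b_t^2=o(1).
\]
The norm is submultiplicative and $\mathsf E\bl_i^{t-1}=\mathbf 1$. So in this norm the numerator in \eqref{l} is $\bl_i^{t-1}+O(\|\bp_i^t\|_*)$, and the denominator is $\mathbf 1+O(\|\bp_i^t\|_*)$. Inverting the denominator by a geometric series gives
\[
\|\bl_i^t-\bl_i^{t-1}\|_*\le Cb_t\sqrt{\log n}.
\]
The sum of these increments over the rounds is $o(1)$, so $\|\bl_i^t\|_*\le2$. By \eqref{v}, $b_{t+1}\le C\lambda\sqrt{\log n}\,b_t\le\lambda^{1/2}b_t$.
\end{proof}

On the event \eqref{good}, the array formed by the last term in \eqref{split} has squared Euclidean norm at most $nb_{R+1}^2\le1/n$. Condition on the types and the messages. Shifting $Z^\circ$ by this array changes its law by $o(1)$ in TV. Therefore
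\begin{equation}\label{close}
\mathrm{TV}(X,X^*)\to0 .
\end{equation}

\subsubsection*{A2.3- The data are indistinguishable from the surrogate}

We use the matrix Bernstein inequality~\cite[Theorem 1.6]{Tropp}. It states that if $H_l$ are independent centred $d_1\times d_2$ matrices with $\|H_l\|\le b$, $\|\sum\E H_lH_l^\top\|\le b^2$ and $\|\sum\E H_l^\top H_l\|\le b^2$, then
\[
\PP\Big(\Big\|\sum H_l\Big\|\ge xb\Big)\le(d_1+d_2)\exp\big(-x^2/(2+2x/3)\big).
\]
Writing a block matrix as the sum of its blocks gives the following consequence.
\begin{quote}
(B) Let a matrix of polynomial size have at most $L$ block rows and $L$ block columns. Suppose that its blocks $H$ are independent and centred, with $\|H\|\le b$ and $\|\E HH^\top\|,\|\E H^\top H\|\le b^2/L$. Then its norm is at most $Cb\log n$ with probability at least $1-n^{-10}$.
\end{quote}

Put $\kappa=\lceil\sqrt n\rceil$, $L=\lceil n^{1/2+\eps/4}\rceil$ and $b=4Ln^{-1/2-\eps}$. Fix messages that satisfy \eqref{good}, so that $\pi_i\le2\pi$. Draw independent candidate types $\xi_i^l\sim\pi_i$ for $i\le n$ and $l\le L$.

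\begin{lemma}\label{code}
Fix a colour, and let $I,I'$ be disjoint sets of at most $L$ nodes each. Let $H_{I,I'}$ be the matrix with rows $(i,j)\in I\times I'$, columns $(l,l')\in\{1,\dots,L\}^2$, and entries $D_{ij}(\xi_i^l,\xi_j^{l'})$ in that colour. Then $\|H_{I,I'}\|\le Cb\log^2n$ with probability at least $1-n^{-7}$.
\end{lemma}

\begin{proof}
The function $D_{ij}$ is centred in its first argument under $\pi_i$ and in its second under $\pi_j$. From \eqref{G} and $\pi_i,\pi_j\le2\pi$ we obtain
\begin{gather*}
|D_{ij}|\le4n^{-\eps}\le b,\qquad
\max_x\E_{\pi_j}D_{ij}(x,\cdot)^2\le8n^{-1/2-2\eps}\le b^2/L,\\
\E_{\pi_i\otimes\pi_j}D_{ij}^2\le4n^{-1-2\eps}\le b^2/L^2 .
\end{gather*}
The second bound also holds with the roles of the arguments exchanged.

Let $N_i(x)$ be the matrix $(D_{ij}(x,\xi_j^{l'}))_{j\in I',\,l'\le L}$. By (B) with scalar blocks and a union bound, $\|N_i(x)\|\le Cb\log n$ for all $i\in I$ and $x\in\X$.

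Next, for each $i$, apply (B) to the matrix whose $(j,l')$ block is the vector $(\sqrt{\pi_i(x)}\,D_{ij}(x,\xi_j^{l'}))_{x\in\X}$. This vector has squared norm at most $b^2/L$ and mean squared norm at most $b^2/L^2$. So (B) applies with $b/\sqrt L$ in place of $b$. Taking the blocks first as rows and then as columns gives
\[
\Big\|\sum_x\pi_i(x)N_i(x)N_i(x)^\top\Big\|,\ \Big\|\sum_x\pi_i(x)N_i(x)^\top N_i(x)\Big\|\le\frac{Cb^2\log^2n}{L}.
\]
These events involve only the candidates of the nodes in $I'$, and they fail with total probability $O(n^{-8})$. Given those candidates, $H_{I,I'}$ has independent centred blocks $N_i(\xi_i^l)$. A last application of (B) proves the lemma.
\end{proof}

Split the nodes into sets $B_1,\dots,B_\kappa$ of size at most $\kappa$, one for each part of the clique problem. Denote the vertices of that problem by $(\alpha,l)$, with $\alpha\le\kappa$ and $l\le L$. For an array $G$ indexed by unordered pairs of vertices in different parts, define the linear map
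\[
(\mathcal AG)_{ij}=
\begin{cases}
\sum_{l,l'}D_{ij}(\xi_i^l,\xi_j^{l'})\,G_{(\alpha,l),(\alpha',l')},&i\in B_\alpha,\ j\in B_{\alpha'},\ \alpha\ne\alpha',\\[3pt]
\sum_lD_{ij}(\xi_i^l,\xi_j^l)\,\bar G_{\alpha,l},&i,j\in B_\alpha,
\end{cases}
\]
where $\bar G_{\alpha,l}=(\kappa-1)^{-1}\sum_{\alpha'\ne\alpha}\sum_{l'}G_{(\alpha,l),(\alpha',l')}$. If $G$ is the indicator of the clique on the vertices $(\alpha,l_\alpha)$, then
\begin{equation}\label{clique}
\mathcal AG=D(\xi^*),\qquad\text{where }\xi_i^*=\xi_i^{l_\alpha}\text{ for }i\in B_\alpha.
\end{equation}

We bound the norm of $\mathcal A$ one colour at a time. The first case of the definition is a direct sum of the matrices $H_{B_\alpha,B_{\alpha'}}$. For the second, the Cauchy--Schwarz inequality gives $|\bar G|^2\le2L|G|^2/(\kappa-1)$. The binary digits of the node indices give $O(\log n)$ bipartitions $(I,I')$ of $B_\alpha$ that together separate every pair. So the rows of the matrix $(D_{ij}(\xi_i^l,\xi_j^l))_{\{i,j\}\subset B_\alpha,\,l}$ split into $O(\log n)$ groups, each a submatrix of some $H_{I,I'}$. By Lemma~\ref{code} and a union bound, with probability $1-o(1)$,
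\[
\|\mathcal A\|\le Cb\,(\log n)^{5/2}\sqrt{L/\kappa}\le n^{-\eps/2}.
\]

We now describe the reduction. Let $\eta=1/\log n$, and let $\varphi_\eta$ be the density of $N(\eta,1)$. The input is a graph from Hypothesis PPC.
\begin{enumerate}
\item[1.] For each pair of vertices in different parts, draw a number from $\varphi_\eta$ if the edge is present, and from the density proportional to $(2\varphi-\varphi_\eta)_+$ otherwise, as in~\cite{MW,BBH}. Call the array $G$.
\item[2.] Draw types, generate the messages, and discard the types. Draw the candidates and compute $M$ and $\mathcal A$.
\item[3.] If $\|\mathcal A\|\le\eta/2$, output $M+\eta^{-1}\mathcal AG+N(0,\tfrac12I-\eta^{-2}\mathcal A\mathcal A^\top)$. Otherwise output $0$.
\end{enumerate}
The function $2\varphi-\varphi_\eta$ is negative only beyond $(\log2)/\eta$, so its negative part has mass $n^{-\omega(1)}$. Up to $o(1)$ in TV, the array $G$ is therefore standard Gaussian noise, plus $\eta$ times the indicator of the clique if there is one. The exception in step 3 has probability $o(1)$.

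Without a clique, the output is within $o(1)$ of $\tilde X$. With a clique, \eqref{clique} shows that it is within $o(1)$ of $M+D(\xi^*)+Z^\circ$. The clique is independent of step 2, so $\xi^*$ has law $\bigotimes_i\pi_i$ given the messages. This is also the conditional law of $\xi$. The output is thus within $o(1)$ of $X^*$, and hence of $X$ by \eqref{close}.

Under PPC it follows that $X$ and $\tilde X$ are indistinguishable. By symmetry, the same holds for the data $X'$ and the surrogate $\tilde X'$ of the second pattern.

\subsubsection*{A2.4- The two surrogates are close in total variation}

Fix the messages of the first $t-1$ rounds, and suppose that the bounds \eqref{good} hold for this $t$. Under either pattern, the messages of round $t$ are conditionally independent over nodes. The message of node $i$ has density
\[
f(y)=\sum_x\pi(x)\ell_i^{t-1}(x)\varphi(y-v^t(x))
\]
under the first pattern, and the analogous density $f'$ under the second.

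We use the identity $\int\varphi(y-v)\varphi(y-v')/\varphi(y)\,dy=e^{\langle v,v'\rangle}$ and expand the exponential. Dropping the indices $i$ and $t$, and letting each $j_1,\dots,j_r$ run over the $nq$ coordinates, we get
\[
\chi:=\int\frac{(f-f')^2}{\varphi}=\sum_{r\ge1}\frac1{r!}\sum_{j_1,\dots,j_r}\big(\pi(\ell\,v_{j_1}\cdots v_{j_r})-\pi'(\ell'v'_{j_1}\cdots v'_{j_r})\big)^2 .
\]
By Lemma~\ref{norm}, each difference is at most $4n^{-1/2}(b_t/\sqrt{nq})^r$ in absolute value. Therefore
\[
\chi\le\frac{16}{n}\big(e^{b_t^2}-1\big)\le\frac{32\lambda}{n}.
\]
By Jensen's inequality, $f(y)/\varphi(y)\ge\exp(\langle\bar v,y\rangle-\lambda/2)$ for a vector $\bar v$ with $|\bar v|^2\le\lambda$. So the set $\{f<\varphi/2\}$ has Gaussian measure at most $e^{-1/(8\lambda)}$. On this set we bound $(\sqrt f-\sqrt{f'})^2$ by $|f-f'|$, and off it by $2(f-f')^2/\varphi$. This gives
\[
\int(\sqrt f-\sqrt{f'})^2\le2\chi+\sqrt\chi\,e^{-1/(16\lambda)}\le C\lambda/n .
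\]
The squared Hellinger distance is subadditive over independent coordinates. Hence the two conditional laws of round $t$ are within $C\sqrt\lambda$ in TV. Summing over the $R$ rounds and using Lemma~\ref{contract}, we find that the two laws of all the messages are within $o(1)$.

Finally, compute $M$ and $M'$ from the same messages. They differ only through the terms $w_h(\pi_i,\pi_j)=\lambda n^{-1/2}\pi(\ell_i^R\,\U_h\ell_j^R)$. On the event \eqref{good}, Lemma~\ref{norm} bounds each coordinate of $M-M'$ by $8\lambda/n$. So $|M-M'|=O(\lambda)$, and after adding $Z^\circ$ we obtain $\mathrm{TV}(\tilde X,\tilde X')\to0$. Together with A2.3, this proves the proposition. \qed

\subsection*{A3- Proof of Corollary 1}

Round each $T_F$ with $|F|\le1/\eps$ to the nearest integer in $[0,\sqrt n+1]$. The resulting vector has polynomially many possible values. For each value, consider the patterns in $\mathcal C$ whose corresponding $\tau_F$ are all within $r_n/2$ of it, and store the midrange of $\Psi$ over them in a table. By \eqref{decay}, any two such patterns are at tree distance at most $r_n$. By Theorem~\ref{main}~i), the true pattern is among them with probability tending to $1$. This gives the upper bound.

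For the lower bound, choose two patterns with $\mathcal D\le n^{-\eps}$ and $|\Psi(W)-\Psi(W')|>2\rho_n$. The two events of success are disjoint, so Theorem~\ref{main}~iii) bounds the sum of their probabilities by $1+o(1)$. \qed

\subsection*{A4- Proof of Theorem 2}

Put $\omega=k/\sqrt n$ and $\theta=s\omega$. For a pattern in $\mathcal C(k,a)$, let $\nu$ be $n/k$ times the restriction to $[a,1]$ of the law of $\deg(\xi_1)/k$, and let $\nu_r=\int x^rd\nu$. No degree exceeds $\E|S|=k\nu_0$, so $a\le\nu_0\le1/a$. Since $|S|$ is binomial, $|S|=k\nu_0(1+o_P(1))$. For stars,
\[
\tau_r=\omega\theta^r\nu_r .
\]
In i) and ii) we have $\theta=\omega^{-1/u+o(1)}$, so the whole class is $\eps$-weak for some $\eps>0$. Moreover, $\omega\theta^r\to\infty$ for $r\le J$, while $\omega\theta^{J+1}\le n^{-\eps}$ if $\eps$ is small enough.

\subsubsection*{A4.1- Proof of i)}

The polynomial
\[
P(x)=1-\rho_J\,\mathrm{Ch}_J\Big(\frac{1+a-2x}{1-a}\Big)=\sum_{r=1}^JP_rx^r
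\]
has no constant term, and $|P-1|\le\rho_J$ on $[a,1]$. Define
\[
\hat\jmath=k\sum_{r=1}^J\frac{P_r\,T_r}{\omega\theta^r}.
\]
By Theorem~\ref{main}~i), $\hat\jmath/k=\int P\,d\nu+o_P(1)$ uniformly on the class. Since $|\int P\,d\nu-\nu_0|\le\rho_J\nu_0$, the claim follows.

\subsubsection*{A4.2- Proof of ii)}

We use the duality between Chebyshev approximation and moment matching, as Wu and Yang~\cite{WY} do for the support size of a distribution. The polynomial $P$ takes the values $1-\rho_J$ and $1+\rho_J$ alternately at points $x_0<\dots<x_J$ of $[a,1]$. Give $x_l$ the weight
\[
\Big(x_l\prod_{l'\ne l}(x_l-x_{l'})\Big)^{-1}.
\]
These weights alternate in sign. They annihilate $x,\dots,x^J$, because a divided difference of order $J$ annihilates polynomials of lower degree. Let $\nu$ and $\nu'$ be the two parts of this signed measure, named so that $P=1+\rho_J$ on the support of $\nu$, and scaled so that $\nu_1=\nu'_1=1$. Then $\nu_r=\nu'_r$ for $1\le r\le J$. Integrating $P$ gives
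\begin{equation}\label{ratio}
(1+\rho_J)\nu_0=(1-\rho_J)\nu'_0 .
\end{equation}

Take as types $0$ and the support of $\nu$. Let $\pi=(k/n)\nu$ away from $0$, and let $W(x,y)=xy$. Then $\deg(x)=kx$ and $\nu_0\le1/a$, so this pattern belongs to $\mathcal C(k,a)$. Build $W'$ from $\nu'$ in the same way. If $d_v$ denotes the degree of the vertex $v$ in $F$, then
\[
\tau_F(W)=\omega\theta^{|F|}\prod_v\nu_{d_v}.
\]
The two values of $\tau_F$ coincide when $|F|\le J$. Both lie in $[0,\omega\theta^{J+1}]$ when $|F|>J$. Hence $\mathcal D\le n^{-\eps}$, and the two samples are indistinguishable by Theorem~\ref{main}~iii).

For $\rho<\rho_J$, \eqref{ratio} gives $(1+\rho)\nu_0<(1-\rho)\nu_0'$. Compare $\hat\jmath/k$ with a constant between these two numbers. Up to an event of probability $o(1)$, this efficient test is correct whenever the estimator succeeds. The two probabilities of success therefore have sum at most $1+o(1)$.

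\subsubsection*{A4.3- Proof of iii)}

Given $\xi_i$, the terms of $\sum_jY_{\{i,j\}}$ are independent and subexponential, and the sum has mean $(1-1/n)s\deg(\xi_i)$. By Bernstein's inequality, with probability tending to $1$ all node sums are within $C\sqrt{n\log n}$ of these means. The threshold $ask/2$ then returns $S$.

For the exhaustive search, let $\hat S$ maximize
\[
\sum_{e\subset V}Y_e-\frac{ask}{4}|V|\qquad\text{over sets of nodes with }|V|\le2k/a .
\]
By Chernoff's bound, with probability tending to $1$ we have $|S|\le2k/a$ and $\sum_j\mu_{\{i,j\}}\ge3ask/4$ for all $i\in S$. Also $\mu_e=0$ unless $e\subset S$. If $Y$ is replaced by $\mu$, the objective at $S$ therefore exceeds the objective at $V$ by at least
\[
\frac{3ask}{8}|S\setminus V|-\frac{ask}{4}\big(|S\setminus V|-|V\setminus S|\big)\ge\frac{ask}{8}|S\triangle V| .
\]
Bernstein's inequality and a union bound over $e^{O(k\log n)}$ sets give $\max_V|\sum_{e\subset V}(Y_e-\mu_e)|\le Ck^{3/2}\sqrt{\log n}$ with probability tending to $1$. Hence $|\hat S\triangle S|\le C\sqrt{k\log n}/s=o(k)$. \qed

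\subsection*{A5- Proof of Theorem 3}

We may take $c=(1,-1)/\sqrt2$. Let $A$ be the new network. Put $b=1$ if it comes from the first population and $b=-1$ otherwise.

For i), the distance from $A$ to the second average network minus its distance to the first is
\[
\Delta=\sum_e(2A_e-1)(\hat p^1_e-\hat p^2_e).
\]
Given the types and $b$, the terms are independent and have second moment at most $3/K$. Averaging over the sign $\sigma_e$ shows that their means are $2b\mu_e/K$. Theorem~\ref{main}~i) gives $(2/n)\sum_e\mu_e=\E(T_1\mid\xi)=\tau_1+O_P(1)$. Thus
\[
\Delta=\frac nK\big(b\tau_1+O_P(\sqrt K)\big),
\]
which has the sign of $b$ with probability tending to $1$.

For ii), add the bit $A_e$ to the data of link $e$, and let $Q$ be the law of these $2K+1$ bits for an unaffected link. Put $\zeta=(A_e-p_e)/(p_e(1-p_e))$. With the notation of A1.2, the law of the link given the types and $b$ is
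\[
\big(1+W(\xi_i,\xi_j)(\Gamma_1+b\,\Gamma_2)\big)Q,\qquad\Gamma_2=\frac{\delta\zeta}{2\sqrt2}(\Lambda_+-\Lambda_-).
\]
When $|V|\le C\sqrt{s\log n}$, we have $|\Gamma_2|\le C\delta\sqrt{s\log n}=Cs\sqrt{(\log n)/K}$. So Lemma~\ref{convert} applies with $s_1=s$ and $s_2=s/\sqrt K$. It suffices to show that the two Gaussian patterns
\[
w=(s\log^2n)\big(W,\ \pm W/\sqrt K\big)
\]
are indistinguishable. Both satisfy \eqref{G} with $\eps/2$. A tree with no edge of colour $2$ has the same density under both. In any other tree, keep one edge of colour $2$ and average over the remaining vertices, one leaf at a time. This bounds the absolute value of its density by
\[
\E|U_2(\xi_1,\xi_2)|=\frac{\tau_1\log^2n}{\sqrt{nK}}\le n^{-1/2-\eps}\log^2n .
\]
Proposition~\ref{gauss}, with $\eps/2$ in place of $\eps$, completes the proof. \qed

\end{document}
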